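# Matching the Accuracy of the Sparse Support Vector Machine: The Minimax Exponent Is 5/6

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how closely a classifier learned from $N$ observations can match the misclassification error of a population support vector machine (SVM) with $s$ nonzero coefficients among $p$. We work under the assumptions of Chen, Qiao and Zhu (2025), whose decentralized convoluted SVM estimates the coefficients at rate $(s\log p/N)^{1/2}$. Its worst-case classification regret has the same order, and we show that this is polynomially suboptimal. The minimax regret is of order
$$
N^{-5/6}+\min\Big[\frac pN,\ \Big\{\frac sN\log\Big(e+\frac{p}{s^{5/6}N^{1/6}}\Big)\Big\}^{5/6}\Big].
$$
In high dimensions, one additional network average attains this rate. The lower bound covers nonlinear classifiers and holds even when the covariate distribution is known. Finally, a procedure that avoids false positives cannot improve the square-root rate by more than logarithmic factors.

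## 1 Introduction

Sparse linear rules are a standard way to classify high-dimensional data, including data that are spread over a network and cannot be pooled. They are often fitted by penalized SVMs. The target of these methods is the minimizer $\beta^*$ of the population hinge loss, which is meaningful without any model for the labels.

Chen, Qiao and Zhu (2025), henceforth CQZ, smooth the hinge loss by convolution and minimize the penalized objective over a decentralized network. They bound the estimation error by $(s\log p/N)^{1/2}$. Under an irrepresentable condition and a sample size condition, they also show that no irrelevant variable is selected. As an estimation rate, their bound is essentially optimal.

A classifier, however, is judged by its misclassification error $R$. We call $R(\hat f)-R(\beta^*)$ the *regret* of a learned rule $\hat f$. Since $\beta^*$ minimizes the hinge loss rather than $R$, the gradient $\nabla R(\beta^*)$ is generally nonzero, and estimation error enters the regret at first order. This raises the following question: *Must a learner that cannot locate the SVM more precisely than $(s\log p/N)^{1/2}$ also lose that much accuracy?*

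The answer is no, and we determine how much can be saved. Our contributions are as follows.

- *A correction that improves the exponent:* The penalized convoluted SVM has worst-case regret of order $(s\log p/N)^{1/2}$. A single step, computed from the observations near its decision boundary, reduces this to $(s\log p/N)^{5/6}$. The corrected rule remains sparse and keeps the same estimation rate.
- *A sharp minimax lower bound:* No classifier improves on the exponent $5/6$ in high dimensions. We find the minimax regret up to constants in low and high dimensions alike. Sparsity improves it only when $p$ exceeds $s^{5/6}N^{1/6}$. Unlabeled data, which CQZ suggest as a route to better accuracy, do not change the worst-case rate.
- *The cost of avoiding false positives:* Every procedure that selects no irrelevant variable with high probability has worst-case regret at least of order $\{s/(N\log s)\}^{1/2}$. The rate of CQZ is therefore optimal, up to logarithms, among procedures that share their selection guarantee.

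### 1.1 Related Works

*Estimating the SVM parameter:* Koo et al. (2008) gave a Bahadur representation in fixed dimension, and Wang et al. (2019) developed distributed inference. High-dimensional error bounds are due to Peng et al. (2016) and Dedieu (2019) and, for the convoluted loss, to Wang et al. (2023) and CQZ. These results give regret bounds with exponent $1/2$. Calibration inequalities (Bartlett et al., 2006) compare a rule with the best measurable function, so they involve an approximation error that does not vanish here.

*Minimizing the classification error directly:* For sparse linear rules without a margin condition, the exponent of the excess risk is again $1/2$ (Abramovich and Grinshtein, 2019). Under additional margin or curvature conditions, maximum score methods estimate the best linear rule at a cube-root rate (Kim and Pollard, 1990; Mukherjee et al., 2021). Feng et al. (2022), the closest work in its use of conditional densities, obtain the rate $(s\log p/N)^{1/3}$ for Lipschitz densities. This corresponds to exponent $2/3$ for the risk. Their benchmark is stronger than ours, but we assume nothing about the minimizer of $R$. Our gradient estimate is that of the smoothed score of Horowitz (1992). Updating a halfspace from a band around its boundary is also familiar from Awasthi et al. (2017). Lan et al. (2025) compare model fitting with direct risk minimization under local misspecification. To our knowledge, the minimax regret against the population SVM has not been determined before.

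*Selection versus prediction:* Yang (2005) showed that consistent selection and minimax prediction conflict in regression. Helmbold and Long (2012) showed, for weakly informative binary features, that accurate classifiers must use irrelevant variables. Theorem 5 is a result of this kind, with a polynomial gap.

### 1.2 Paper Organization and Notations

Section 2 describes the procedures, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

We write $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ for vector norms, $e_j$ for the coordinate vectors, and $v_A$ for the restriction of $v$ to $A$. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix or the $L^2$ norm of a function. The set $\mathrm{top}_q(v)$ indexes the $q$ entries of $v$ that are largest in absolute value, or all entries if $q>p$. The vector $T_q(v)$ sets the other entries to zero. The standard normal density and distribution function are $\phi$ and $\Phi$. Positive constants $c,C$ do not depend on $N,s,p$ and may change from line to line. The symbols $\lesssim$ and $\asymp$ hide such constants.

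## 2 Methodology

### 2.1 Model Setup

We observe $N$ independent copies of $(x,Y)$, where $x=(X_1,\dots,X_p)^T$, $X_1\equiv1$ and $Y\in\{-1,1\}$. Put $Z=Yx$ and $L(u)=(1-u)_+$. Let $\beta^*$ minimize $Q(\beta)=E\,L(Z^T\beta)$, and let $S$ be its support. For a classifier $f$ with values in $\{-1,1\}$, define
$$
R(f)=\mathrm{pr}\{f(x)\ne Y\},\qquad \mathrm{Reg}(f)=R(f)-R(\beta^*),
$$
where a vector $\beta$ stands for the rule $\mathrm{sign}(x^T\beta)$. The regret may be negative. We write $g=\nabla R(\beta^*)$.

Fix a symmetric probability density $K$ with finite variance, and let $L_h(u)=\int L(u+ht)K(t)\,dt$. The algorithm of CQZ computes
$$
\hat\beta^{\rm svm}\in\arg\min_\beta\ \frac1N\sum_{i=1}^NL_h(Z_i^T\beta)+\frac{\lambda_0}2|\beta|_2^2+\lambda|\beta|_1 . \tag{1}
$$
With $\nu=(\log p/N)^{1/2}$, we take $\lambda=c_0\nu$ for a large constant $c_0$, together with $h^2\lesssim\nu$ and $0\le\lambda_0\lesssim\nu$. This covers their tuning and also the unsmoothed SVM.

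Our *pilot* is $\tilde\beta=T_s(\hat\beta^{\rm svm})$, computed from a fixed fraction of the sample. By Lemma 3 below, for each $\delta\in(0,1)$ we can choose $c_0$ and $C_0$ so that, for large $N$,
$$
|\tilde\beta-\beta^*|_2\le r_0:=C_0(s\log p/N)^{1/2} \tag{2}
$$
with probability at least $1-\delta/2$. Both algorithms below use such constants.

### 2.2 A Boundary Correction Procedure

We cannot tell where $\beta^*$ lies in the ball (2). To match its accuracy, however, it suffices to find a point that is nearly as good as every sparse point of the ball. For this we estimate $g$ by
$$
\hat g=-\frac1{2b}\,\mathbb P\{Z\,I(|Z^T\tilde\beta|\le b)\}, \tag{3}
$$
where $b$ is a bandwidth and $\mathbb P$ averages over a part of the sample not used by the pilot.

**Algorithm 1 (boundary correction).**

1. Compute $\tilde\beta$ from half of the sample.
2. Compute $\hat g$ from the other half, with $b=r_0^{2/3}$.
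3. Output $\hat\beta=\tilde\beta-r_0\,T_{2s}(\hat g)/|T_{2s}(\hat g)|_2$, with the convention $0/0=0$.

The correction is easy to run on a connected network. One node broadcasts its pilot along a breadth-first spanning tree, collects the sum in (3), and broadcasts the result. The number of rounds is at most three times the network diameter, and each message is one $p$-vector.

### 2.3 Screening and Refitting

In moderate dimensions, the shrinkage bias of the pilot must also be removed. Define
$$
k=s^{5/6}N^{1/6},\qquad \Lambda=\log(e+p/k),\qquad 
\varepsilon_N=N^{-5/6}+\min\{p/N,\ (s\Lambda/N)^{5/6}\}.
$$
Split the sample into five parts of nearly equal size, with averages $\mathbb P_1,\dots,\mathbb P_5$. For a set $A\supseteq\mathrm{supp}(\tilde\beta)$, put $h_A=(|A|/N)^{1/4}$. The *Newton step on $A$ from parts $(j,j+1)$* is
$$
\check\beta_A=\tilde\beta_A+\hat D^{-1}\,\mathbb P_{j+1}\{Z_AI(Z^T\tilde\beta<1)\},\qquad
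\hat D=\frac{\mathbb P_j\{Z_AZ_A^TI(|Z^T\tilde\beta-1|\le h_A)\}}{2h_A}.
$$
A pseudo-inverse is used if $\hat D$ is singular.

**Algorithm 2 (screened boundary correction).** Set $q=\lceil4k\rceil$, $b=\varepsilon_N^{2/5}$ and $\eta=\varepsilon_N^{1/5}$.

1. Compute $\tilde\beta$ from part 1.
2. If $p\le q$, let $A=\{1,\dots,p\}$. Otherwise let $A=\mathrm{supp}(\tilde\beta)\cup\mathrm{top}_q(\hat g)$, with $\hat g$ computed from part 3.
3. If $q<p\le(sN)^{1/2}$, add $\mathrm{top}_q(y)$ to $A$, where $y$ is the Newton step on $\{1,\dots,p\}$ from parts $(2,3)$.
4. Compute the Newton step $\check\beta_A$ from parts $(4,5)$, and a new $\hat g$ from part 5. Output $\hat\beta_A=\check\beta_A-\eta\hat g_A$ and $\hat\beta_{A^c}=0$.

## 3 Theoretical Properties

Fix $M\ge M_0$, where $M_0$ is a sufficiently large absolute constant. Let $\mathcal P$ be the class of distributions that satisfy the following assumptions.

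- **(A1)** $E\exp(|u^Tx|/M)\le2$ for every unit vector $u$.
- **(A2)** $|S|\le s$, $|\beta_2^*|\ge1/M$ and $|\beta^*|_2\le M$.
- **(A3)** Given $Y$ and the other covariates, $X_2$ has a differentiable density $f_2$ with $\sup_t(1+t^2)\{f_2(t)+|f_2'(t)|\}\le M$.
- **(A4)** The eigenvalues of $D=\nabla^2Q(\beta^*)$ lie in $[1/M,M]$.

These are the distributional assumptions of CQZ, written with a single constant. They do not require the Bayes rule to be linear. Throughout, $N\to\infty$ and, for a fixed $\iota>0$,
$$
2\le s<p,\qquad s\le N^{1-\iota},\qquad s\log p/N\to0 .
$$
All statements hold for sufficiently large $N$. Constants may depend on $M$, $\iota$, the kernel, the tuning constants and the confidence level $\delta\in(0,1)$.

We first identify the regret of the uncorrected estimator.

**Theorem 1 (Regret of the Penalized SVM).** *Let $c_0$ be sufficiently large. For every $P\in\mathcal P$, with probability at least $1-\delta$, $\mathrm{Reg}(\hat\beta^{\rm svm})\le C(s\log p/N)^{1/2}$. For some $P\in\mathcal P$, with probability at least $1-\delta$,*
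$$
\mathrm{Reg}(\hat\beta^{\rm svm})\ge c(s\log p/N)^{1/2}.
$$
*The lower bound persists after an optimization error of size $o(\lambda s^{1/2})$, and after soft-thresholding at level $\lambda$.*

The last sentence covers the converged iterates of CQZ and their thresholded estimator. The next theorem shows the effect of one correction.

**Theorem 2 (Boundary Correction).** *The output of Algorithm 1 has at most $3s$ nonzero entries. For every $P\in\mathcal P$, with probability at least $1-\delta$,*
$$
|\hat\beta-\beta^*|_2\le C(s\log p/N)^{1/2},\qquad \mathrm{Reg}(\hat\beta)\le C(s\log p/N)^{5/6}.
$$

The regret is the product of two errors, with exponent $1/2$ for $\beta^*$ and exponent $1/3$ for the gradient $g$. Our main result shows that this product cannot be avoided.

Let $\mathcal P_0\subset\mathcal P$ be the subclass in which $(X_2,\dots,X_p)$ is standard Gaussian and $D=\kappa_0I$. The absolute constant $\kappa_0$ is defined in Section C.

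**Theorem 3 (Minimax Lower Bound).** *For every learned classifier $\hat f$, possibly nonlinear and randomized,*
$$
\sup_{P\in\mathcal P_0}\mathrm{pr}\{\mathrm{Reg}(\hat f)\ge c\,\varepsilon_N\}\ge1/4 .
$$

All members of $\mathcal P_0$ have the same covariate distribution. The bound therefore holds for a learner with pooled data, unlimited unlabeled data and knowledge of $D$.

**Theorem 4 (Matching Upper Bound).** *The output of Algorithm 2 satisfies*
$$
\sup_{P\in\mathcal P}\mathrm{pr}\{\mathrm{Reg}(\hat\beta)>C\varepsilon_N\}\le\delta .
$$

Since $k/N=(s/N)^{5/6}$, the two bounds give three regimes.

**Corollary 1.** *At any fixed level $\delta<1/4$, the minimax regret over $\mathcal P$ has the following order.*

| Dimension | Minimax regret |
|---|---|
| $p\le N^{1/6}$ | $N^{-5/6}$ |
| $N^{1/6}\le p\le k$ | $p/N$ |
| $p\ge k$ | $\{s\log(ep/k)/N\}^{5/6}$ |

When $p\ge(sN)^{1/2}$, we have $\log(ep/k)\asymp\log p$, so Algorithm 1 is already optimal. In fixed dimension the rate is $N^{-5/6}$.

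Both algorithms may use variables outside $S$. The last theorem shows that this is necessary.

**Theorem 5 (Cost of Avoiding False Positives).** *Suppose a procedure returns a set $\hat S$ and a classifier $\hat f$ that depends on $x$ only through $x_{\hat S}$. If $\mathrm{pr}(\hat S\subseteq S)\ge0.95$ for every $P\in\mathcal P_0$, then*
$$
\sup_{P\in\mathcal P_0}\mathrm{pr}\Big[\mathrm{Reg}(\hat f)\ge c\Big\{\frac{s}{N\log s}\Big\}^{1/2}\Big]\ge1/3 .
$$

The hypothesis is the guarantee in Theorem 4(i) of CQZ, which needs no minimum signal strength. Their irrepresentable condition holds trivially on $\mathcal P_0$, because $D$ is diagonal.

## 4 Conclusion

Under the assumptions of CQZ, the exponent of the high-dimensional classification regret can be raised from $1/2$ to $5/6$ and no further. The improvement costs one network average, and it is incompatible with uniform control of false positives.

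Three questions remain. First, our procedures are tuned using $s$ and $M$, and we have not studied adaptation. Second, we expect smoother conditional densities to allow a larger exponent. Third, a logarithmic gap separates Theorem 5 from the rate in Theorem 1.

## Supplementary Material

### A. Preliminary Lemmas

Let $\mathcal B=\{\beta:|\beta-\beta^*|_2\le1/(2M)\}$, so that $|\beta_2|\ge1/(2M)$ on $\mathcal B$. Let $Z_{-2}$ be $Z$ without its second entry, and note that it contains $Z_1=Y$. By (A3), the conditional density $\pi(\cdot\mid Z_{-2})$ of $Z_2$ is bounded by $M$ and is $M$-Lipschitz.

For $\beta\in\mathcal B$, let $z(u,\beta)$ be $Z$ with its second entry replaced by
$$
z_2(u,\beta)=(u-\beta_{-2}^TZ_{-2})/\beta_2 .
$$
Put $\pi_{u,\beta}=\pi\{z_2(u,\beta)\mid Z_{-2}\}/|\beta_2|$. A change of variables gives, for integrable $F$,
$$
E\,F(Z^T\beta,Z)=\int E\big[F\{u,z(u,\beta)\}\,\pi_{u,\beta}\big]\,du. \tag{4}
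$$
Define $G(u,\beta)=E\{z(u,\beta)\pi_{u,\beta}\}$ and $H(u,\beta)=E\{z(u,\beta)z(u,\beta)^T\pi_{u,\beta}\}$. Let $Q_h(\beta)=E\,L_h(Z^T\beta)$.

**Lemma 1.** *On $[-2,2]\times\mathcal B$, the maps $G$ and $H$ are bounded by $C$ and are $C$-Lipschitz, in the Euclidean and spectral norms respectively. For $\beta\in\mathcal B$,*
$$
\nabla R(\beta)=-G(0,\beta),\qquad \nabla Q(\beta)=-\int_{-\infty}^1G(u,\beta)\,du,\qquad \nabla^2Q(\beta)=H(1,\beta),
$$
*and $|\nabla Q_h(\beta)-\nabla Q(\beta)|_2\le Ch^2$. In particular, $|g|_2\le C$ and*
$$
|\mathrm{Reg}(\beta)-g^T(\beta-\beta^*)|\le C|\beta-\beta^*|_2^2. \tag{5}
$$

*Proof.* Let $|u|\le2$, $u'\in\mathbb R$ and $\beta,\beta'\in\mathcal B$. Put $\ell=|u-u'|+|\beta-\beta'|_2$.

For a unit vector $v$, the variable $v^Tz(u,\beta)$ is affine in $Z_{-2}$, with coefficients of Euclidean norm at most $C$. By (A1), its sub-exponential norm is at most $C$. Likewise, $z_2(u',\beta')-z_2(u,\beta)$ is affine in $Z_{-2}$, with coefficients of norm at most $C\ell$. Hence this difference and $\pi_{u',\beta'}-\pi_{u,\beta}$ have $L^4$ norms at most $C\ell$. Also $\pi_{u',\beta'}\le2M^2$.

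Hölder's inequality, applied to $v^TG$ and $v^THv$, now gives boundedness and the Lipschitz property. For $G$ it gives $|G(u',\beta')-G(u,\beta)|_2\le C\ell$ with no restriction on $u'$.

The formula for $\nabla Q=-E\{ZI(Z^T\beta<1)\}$ follows from (4). To obtain $\nabla R$ and $\nabla^2Q$, condition on $Z_{-2}$ and differentiate the limit of integration, using $\nabla_\beta z_2(u,\beta)=-z(u,\beta)/\beta_2$. Finally, by the symmetry of $K$,
$$
\nabla Q_h(\beta)-\nabla Q(\beta)=-\int K(t)\int_1^{1+ht}\{G(u,\beta)-G(1,\beta)\}\,du\,dt,
$$
which has norm at most $Ch^2$. ∎

**Lemma 2.** *Condition on a pilot satisfying (2). Let $b\le1$, and let $\hat g$ be computed from a fixed fraction of the sample. Its mean $\bar g$ satisfies $|\bar g-g|_2\le C(b+r_0)$. For every unit vector $v$ and $0<t\le Nb$,*
$$
\mathrm{var}(v^T\hat g)\le\frac C{Nb},\qquad 
\mathrm{pr}\Big\{|v^T(\hat g-\bar g)|>C\Big(\frac t{Nb}\Big)^{1/2}\Big\}\le2e^{-t}.
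$$

*Proof.* By (4), $\bar g=-(2b)^{-1}\int_{-b}^bG(u,\tilde\beta)\,du$, so Lemma 1 bounds the bias. Also by (4), $E\{|v^TZ|^jI(|Z^T\tilde\beta|\le b)\}\le b\,C^jj!$ for $j\ge2$. This gives the variance bound, and Bernstein's inequality gives the tail bound. ∎

**Lemma 3.** *Let $\Delta_0$ minimize $F(\Delta)=\Delta^TD\Delta/2+\lambda(|\beta^*+\Delta|_1-|\beta^*|_1)$. Then $|\Delta_0|_2\le6M\lambda s^{1/2}$. Given $\tau,\delta\in(0,1)$, if $c_0$ is sufficiently large, then with probability at least $1-\delta$,*
$$
|\hat\beta^{\rm svm}-\beta^*-\Delta_0|_2\le\tau\lambda s^{1/2}.
$$

*Proof.* Since $|\beta^*+\Delta|_1-|\beta^*|_1\ge|\Delta|_1-2s^{1/2}|\Delta|_2$, we have
$$
F(\Delta)\ge|\Delta|_2^2/(4M)+\lambda|\Delta|_1-4M\lambda^2s .
$$
Put $\rho=6M\lambda s^{1/2}$ and $\mathcal C=\{\Delta:|\Delta|_2\le\rho,\ |\Delta|_1\le\rho s^{1/2}\}$. Then $F\ge2M\lambda^2s$ outside the interior of $\mathcal C$, while $F(0)=0$. Thus $\Delta_0\in\mathcal C$.

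Let $\hat F(\Delta)$ be the objective in (1) at $\beta^*+\Delta$ minus its value at $\beta^*$, and let $\Xi=\sup_{\mathcal C}|\hat F-F|$. The loss $L_h$ is 1-Lipschitz. Let $\sigma_i$ be independent random signs. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the centered empirical part contributes to $E\,\Xi$ at most
$$
4\rho s^{1/2}\,E\Big|N^{-1}\sum_i\sigma_iZ_i\Big|_\infty\le C\rho s^{1/2}\nu .
$$
By Lemma 1, the deterministic part contributes at most $C(\rho^3+h^2\rho+\lambda_0\rho)$. Therefore
$$
E\,\Xi\le C\lambda^2s\,(c_0^{-1}+\lambda s^{1/2}),
$$
where $C$ does not depend on $c_0$.

By Markov's inequality, $\Xi\le\tau^2\lambda^2s/(4M)$ with probability at least $1-\delta$. On this event, $\hat F>0=\hat F(0)$ on the boundary of $\mathcal C$. By convexity, every minimizer $\hat\Delta$ of $\hat F$ lies in $\mathcal C$. Strong convexity of $F$ then gives
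$$
|\hat\Delta-\Delta_0|_2^2/(2M)\le F(\hat\Delta)-F(\Delta_0)\le2\Xi. \qquad∎
$$

The vector $T_s(\hat\beta^{\rm svm})$ is a nearest $s$-sparse vector to $\hat\beta^{\rm svm}$, so thresholding at most doubles the error. This proves (2).

### B. Proofs of the Upper Bounds

In this section we condition on a pilot satisfying (2). All $O_p$ statements are uniform over such pilots and over $\mathcal P$.

**Proof of Theorem 2.** Sparsity and the bound $|\hat\beta-\beta^*|_2\le2r_0$ are immediate. Since $\tilde\beta-\beta^*$ is $2s$-sparse and has norm at most $r_0$,
$$
\hat g^T(\hat\beta-\beta^*)=\hat g^T(\tilde\beta-\beta^*)-r_0|T_{2s}(\hat g)|_2\le0 .
$$
The vector $\hat\beta-\beta^*$ is $4s$-sparse, so (5) gives
$$
\mathrm{Reg}(\hat\beta)\le(g-\hat g)^T(\hat\beta-\beta^*)+Cr_0^2
\le2r_0\{|g-\bar g|_2+2s^{1/2}|\hat g-\bar g|_\infty\}+Cr_0^2 .
$$
Apply Lemma 2 to each coordinate with $t=\log(4p/\delta)=o(Nb)$. With probability at least $1-\delta/2$, the right side is at most $Cr_0(b+r_0+r_0b^{-1/2})\le Cr_0^{5/3}$. ∎

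Theorem 4 needs two further lemmas.

**Lemma 4 (Newton Step).** *Fix $A\supseteq\mathrm{supp}(\tilde\beta)$ with $1\le|A|\le(sN)^{1/2}$. The Newton step from parts $(j,j+1)$ satisfies $\check\beta_A=\beta_A^*+\varrho+\xi$, where $\varrho$ is determined by part $j$ and*
$$
|\varrho|_2=O_p\big(|\beta^*_{A^c}|_2+r_0^2+r_0h_A\log N\big).
$$
*On an event determined by part $j$, whose probability tends to one, $\xi$ is conditionally an average of $\asymp N$ independent centered vectors. Their projections on unit vectors have sub-exponential norm at most $C$.*

*Proof.* By (4) and Lemma 1, $\|E\hat D-D_{AA}\|\le C(h_A+r_0)$. For independent centered symmetric $d\times d$ matrices $V_i$, the main theorem of Tropp (2016) gives
$$
E\Big\|\sum_iV_i\Big\|\le C\Big\{\log(2d)\Big\|\sum_iEV_i^2\Big\|\Big\}^{1/2}+C\log(2d)\big(E\max_i\|V_i\|^2\big)^{1/2}.
$$
Take $V_i$ to be centered copies of $Z_AZ_A^TI(|Z^T\tilde\beta-1|\le h_A)$. By (A1),
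$$
\|EV_i^2\|\le C|A|,\qquad (E\max_i\|V_i\|^2)^{1/2}\le C|A|\log^2N .
$$
Since $|A|/N=h_A^4$ and $h_A\le N^{-\iota/8}$, we obtain
$$
\|\hat D-D_{AA}\|=O_p(r_0+h_A\log N)=o_p(1).
$$
In particular, $\hat D$ is invertible with $\|\hat D^{-1}\|\le2M$, with probability tending to one.

Put $\Delta=\tilde\beta-\beta^*$, so that $\Delta_{A^c}=-\beta^*_{A^c}$. By Lemma 1, the mean of $-ZI(Z^T\tilde\beta<1)$ is $D\Delta+\varrho'$, where $|\varrho'|_2\le Cr_0^2$. The claim follows with
$$
\varrho=\hat D^{-1}\{(\hat D-D_{AA})\Delta_A+D_{AA^c}\beta^*_{A^c}-\varrho'_A\},\qquad
\xi=\hat D^{-1}(\mathbb P_{j+1}-E)\{Z_AI(Z^T\tilde\beta<1)\}. \qquad∎
$$

**Lemma 5 (Screening).** *Let $p>q=\lceil4k\rceil$, let $y=\vartheta+\xi$ with $\vartheta$ fixed, and let $\mathcal T=\mathrm{top}_q(y)$. Put $t=\log\{4p/(q\delta)\}$. Suppose that $E\xi_j^2\le\sigma^2$ and $\mathrm{pr}(|\xi_j|>\sigma t^{1/2})\le2e^{-t}$ for all $j$. Then, with probability at least $1-2\delta$,*
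$$
|\vartheta_{S\setminus\mathcal T}|_2\le|\vartheta_{\mathcal T\setminus S}|_2+C\sigma(s\Lambda)^{1/2}.
$$

*Proof.* By Markov's inequality, with probability at least $1-2\delta$, we have $|\xi_S|_2^2\le s\sigma^2/\delta$, and at most $q/2$ indices satisfy $|\xi_j|>\sigma t^{1/2}$. Let $\tau=\min_{j\in\mathcal T}|y_j|$. Then
$$
|\vartheta_{S\setminus\mathcal T}|_2\le s^{1/2}\tau+|\xi_S|_2 .
$$
Since $q\ge4s$, at least $s$ indices in $\mathcal T\setminus S$ have $|\vartheta_j|\ge\tau-\sigma t^{1/2}$. Hence $s^{1/2}\tau\le|\vartheta_{\mathcal T\setminus S}|_2+\sigma(st)^{1/2}$. Finally, $t\lesssim\Lambda$. ∎

**Proof of Theorem 4.** Put $r=\varepsilon_N^{3/5}$. Then
$$
r\ge N^{-1/2},\qquad \eta b=r,\qquad \eta^2=b,\qquad rb=r^2/\eta=\varepsilon_N .
$$

*Step 1: comparison of rates.* The selected set satisfies $|A|\le\min(p,11k)$. Hence $|A|/N\lesssim\varepsilon_N$, and $|A|\le(sN)^{1/2}$ for large $N$. If $p>q$, then $r\asymp(s\Lambda/N)^{1/2}$. We claim that in all cases
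$$
r_0\lesssim b,\qquad r_0^2+r_0\big[\min\{p,(sN)^{1/2}\}/N\big]^{1/4}\log N\lesssim r. \tag{6}
$$

If $p>(sN)^{1/2}$, then $p/k\ge N^{\iota/3}$. Thus $p>q$, $\log p\lesssim\Lambda$ and $r_0\lesssim r$, which gives (6).

If $p\le(sN)^{1/2}$, then $r_0\lesssim(s\log N/N)^{1/2}\lesssim(s/N)^{2/5}\le b$. Since $p/N\le N^{-\iota/2}$, the left side of the second inequality in (6) is at most a constant times
$$
(s/N)^{1/2}(p/N)^{1/10}\le\min\{(s/N)^{1/2},(p/N)^{3/5}\}\le r .
$$
This proves (6). By Lemma 2, it follows that $|\bar g-g|_2\lesssim b$.

*Step 2: screening.* We claim that
$$
|\beta^*_{A^c}|_2=O_p(r),\qquad |g_{S\setminus A}|_2\le|g_A|_2+O_p(b). \tag{7}
$$
Both statements are trivial if $p\le q$, so let $p>q$.

For the second statement, apply Lemma 5 with $\vartheta=\bar g$ and $\sigma^2=C/(Nb)$. Lemma 2 supplies the hypotheses, since $\Lambda/N\lesssim b^3=o(b)$. The error term is $\sigma(s\Lambda)^{1/2}\asymp rb^{-1/2}=b$, and replacing $\bar g$ by $g$ costs $O(b)$.

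For the first statement, if $p>(sN)^{1/2}$, then $|\beta^*_{A^c}|_2\le r_0\lesssim r$. Otherwise, Lemma 4 and (6) give $y=\beta^*+\varrho+\xi$ with $|\varrho|_2=O_p(r)$. Condition on part 2 and apply Lemma 5 with $\vartheta=\beta^*+\varrho$ and $\sigma^2=C/N$, using Bernstein's inequality for the tails. This gives $|\beta^*_{A^c}|_2\le2|\varrho|_2+O_p(r)=O_p(r)$.

*Step 3: refitting.* The set $A$ is independent of parts 4 and 5. By Lemma 4, (6) and (7),
$$
\hat\beta_A-\beta_A^*=-\eta g_A+\varrho_1+\zeta,
$$
where $\varrho_1=\varrho-\eta(\bar g-g)_A$ has norm $O_p(r)$ and $\zeta=\xi-\eta(\hat g-\bar g)_A$.

Given parts 1–4, on the event of Lemma 4, $\zeta$ is centered. Its covariance matrix has norm at most $C\{N^{-1}+\eta^2/(Nb)\}\le C/N$. Therefore
$$
|g_A^T\zeta|=|g_A|_2\,O_p(r),\qquad |\zeta|_2^2=O_p(|A|/N)=O_p(\varepsilon_N).
$$
In particular, $\hat\beta\in\mathcal B$ with probability tending to one. By (5) and (7), and because $\eta\to0$,
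$$
\begin{aligned}
\mathrm{Reg}(\hat\beta)&\le|g_{S\setminus A}|_2\,|\beta^*_{A^c}|_2-(\eta-C\eta^2)|g_A|_2^2+|g_A|_2\,O_p(r)+O_p(\varepsilon_N)\\
&\le-\tfrac12\eta|g_A|_2^2+|g_A|_2\,O_p(r)+O_p(rb+\varepsilon_N).
\end{aligned}
$$
Maximizing the quadratic over $|g_A|_2$ bounds this by $O_p(r^2/\eta+\varepsilon_N)=O_p(\varepsilon_N)$. ∎

### C. A Family of Gaussian Models

All three lower bounds use one family, in which the SVM parameter and the gradient of $R$ can be prescribed separately.

Define $\mu_0(u)=a\{2\Phi(u)-1\}$, where
$$
a=\phi(1)\Big/\int_{-\infty}^1u\{2\Phi(u)-1\}\phi(u)\,du .
$$
By Stein's identity, the same integral over the whole line equals $\pi^{-1/2}$. The denominator is therefore at least $\pi^{-1/2}-\phi(1)$, which gives $0<a<4/5$. By construction,
$$
\int_{-\infty}^1u\{1+\mu_0(u)\}\phi(u)\,du=0. \tag{8}
$$

Fix a smooth even function $\psi$ supported on $[-1/2,1/2]$, with $\int\psi=0$, $\psi(0)>0$ and $|\psi|\le1/20$. For $0<b\le1$, put
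$$
\psi_b(u)=b\,\psi(u/b)\,e^{u^2/2}.
$$
Then $|\psi_b|\le b/10$, $|\psi_b'|\le C$ and $\int\psi_b\phi=0$.

Let $\theta,w\in\mathbb R^p$ be orthonormal, with $\theta_1=w_1=0$, $\theta_2\ge1/2$ and $|\mathrm{supp}(\theta)|\le s$. Under $P_{\theta,w,b}$, the vector $(X_2,\dots,X_p)$ is standard Gaussian and
$$
E(Y\mid x)=\mu(x):=\mu_0(\theta^Tx)+\psi_b(\theta^Tx)\sin(w^Tx).
$$
Note that $|\mu|\le0.9$. Set $\kappa_0=\phi(1)\{1+\mu_0(1)\}$ and $c_1=e^{-1/2}\phi(0)\psi(0)$.

**Lemma 6.** *The law $P_{\theta,w,b}$ belongs to $\mathcal P_0$, with $\beta^*=\theta$ and $g=-c_1bw$. Moreover,*
$$
\chi^2(P_{\theta,w,b},P_{\theta',w',b})\le C\big(|\theta-\theta'|_2^2+b^3|w-w'|_2^2\big). \tag{9}
$$

*Proof.* Assumption (A1) is clear. Given $Y$ and the other covariates, the density of $X_2$ is $\phi(X_2)\{1+Y\mu(x)\}$ divided by a number in $[0.1,1.9]$. Since $\mu$ has a uniformly bounded gradient, (A3) holds.

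The function $\mu$ is odd in $(X_2,\dots,X_p)$. Hence $Z_1=Y$ is a fair sign, independent of $(Z_2,\dots,Z_p)$. The latter vector has density $1+\mu$ with respect to the standard Gaussian law.

The identities of Section A are valid at $\theta$, since they use only (A1), (A3) and the bounds on $\theta_2$ and $|\theta|_2$. Using $E(V\sin V)=e^{-1/2}$ for a standard normal $V$, we get
$$
G(u,\theta)=\phi(u)\big[u\{1+\mu_0(u)\}\theta+e^{-1/2}\psi_b(u)w\big].
$$
By (8) and $\int\psi_b\phi=0$, we have $\nabla Q(\theta)=0$. Also, $\nabla R(\theta)=-G(0,\theta)=-c_1bw$.

The density of $\theta^TZ$ at $1$ is $\kappa_0$, and $\psi_b(1)=0$. Given $\theta^TZ=1$, the vector $Z$ is therefore $Ye_1+\theta$ plus an independent standard Gaussian vector orthogonal to $e_1$ and $\theta$. Thus $H(1,\theta)=\kappa_0I$. By convexity, $\theta$ is the unique minimizer of $Q$, and (A2) and (A4) hold.

Finally, let $\mu'$ be the regression function of $P_{\theta',w',b}$. The divergence equals $E\{(\mu-\mu')^2/(1-\mu'^2)\}\le6E(\mu-\mu')^2$, and
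$$
|\mu-\mu'|\le C|(\theta-\theta')^Tx|+|\psi_b(\theta^Tx)|\,|(w-w')^Tx|. \tag{10}
$$
With $U=\theta^Tx$, the last term has second moment at most
$$
|w-w'|_2^2\,E\{\psi_b(U)^2(1+U^2)\}\le Cb^3|w-w'|_2^2 .
$$
This proves (9). ∎

The next lemma bounds the regret of an arbitrary classifier when $\theta$ is close to $e_2$. Let $W=(X_3,\dots,X_p)$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(W)$. For a unit vector $v$ with $v_1=v_2=0$, put $\varphi_v(W)=\sin(v^Tx)$. For a classifier $f$, define
$$
I_f=I\{f(x)\ne\mathrm{sign}(X_2)\},\qquad
\Psi_f(W)=-E\{I_f\,\mathrm{sign}(X_2)\,\psi_b(X_2)\mid W\}.
$$
The function $\Psi_f$ depends on $f$ and $b$, but not on $\theta$ or $w$.

**Lemma 7.** *Suppose $|\theta-e_2|_2+|w-v|_2\le\alpha$, where $\alpha$ is below a sufficiently small absolute constant. Under $P_{\theta,w,b}$, every classifier satisfies*
$$
\mathrm{Reg}(f)\ge-c_1bw_2-\langle\Psi_f,\varphi_v\rangle+\frac a{4b^2}\|\Psi_f\|^2-C\alpha^2 .
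$$

*Proof.* By (5), Lemma 6 and $w^T\theta=0$,
$$
R(e_2)-R(\theta)\ge-c_1bw_2-C\alpha^2 .
$$

Write $\mu=\mu_0(X_2)+\psi_b(X_2)\varphi_v(W)+\varrho$. The functions $\mu_0$, $\psi_b$ and $\sin$ are uniformly bounded and Lipschitz. Hence $|\varrho|\le C\alpha|X_2|+\Xi(W)$ for some $\Xi\ge0$ with $E\,\Xi^2\le C\alpha^2$.

The variable $m=|\mu_0(X_2)|$ is uniform on $[0,a]$ and independent of $W$. Since $R(f)=\{1-E(f\mu)\}/2$,
$$
R(f)-R(e_2)=E\{I_f\,\mathrm{sign}(X_2)\,\mu\}
\ge\tfrac12E(I_fm)-\langle\Psi_f,\varphi_v\rangle-E(|\varrho|-m/2)_+ .
$$

Let $\varpi=E(I_f\mid W)$. Uniformity of $m$ gives $E(I_fm\mid W)\ge a\varpi^2/2$, while $|\Psi_f|\le b\varpi$. The first term on the right is therefore at least $a\|\Psi_f\|^2/(4b^2)$.

For the last term, uniformity of $m$ gives $E(\Xi-m/4)_+\le4E\,\Xi^2/a\le C\alpha^2$. Also, $m\ge c\min(|X_2|,1)$. For small $\alpha$, the variable $(C\alpha|X_2|-m/4)_+$ thus vanishes unless $|X_2|\ge c/\alpha$, and so it is at most $C\alpha^2X_2^2$. Hence $E(|\varrho|-m/2)_+\le C\alpha^2$. ∎

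### D. Proofs of the Lower Bounds

**Proof of Theorem 1.** The upper bound follows from Lemma 3 and (5).

For the lower bound, put $v=(s-1)^{-1/2}\sum_{j=3}^{s+1}e_j$ and take $P_{\theta,w,1}$ with
$$
\theta=(4e_2+3v)/5,\qquad w=(4v-3e_2)/5 .
$$
Here $D=\kappa_0I$, and $\lambda=o(s^{-1/2})$ is negligible compared with every nonzero entry of $\theta$. Thus $\Delta_0=-\lambda\,\mathrm{sign}(\theta)/\kappa_0$ in Lemma 3, where $\mathrm{sign}(0)=0$. It follows that
$$
g^T\Delta_0=\frac{c_1\lambda\{4(s-1)^{1/2}-3\}}{5\kappa_0}\ge\frac{c_1\lambda s^{1/2}}{10\kappa_0}.
$$
Apply Lemma 3 with $\tau=1/(20\kappa_0)<1$. By (5), with probability at least $1-\delta$,
$$
\mathrm{Reg}(\hat\beta^{\rm svm})\ge\frac{c_1\lambda s^{1/2}}{20\kappa_0}-C\lambda^2s\ge c\lambda s^{1/2}.
$$

A perturbation of size $o(\lambda s^{1/2})$ does not affect this conclusion. Soft-thresholding at level $\lambda$ is nonexpansive and maps $\theta+\Delta_0$ to $\theta+(1+\kappa_0)\Delta_0$. The same argument therefore applies after it. ∎

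**Proof of Theorem 3.** We hide one direction $v$ in two places. It rotates the SVM parameter by an angle $\alpha$, and it gives $R$ a gradient of size $\alpha^{2/3}$. These two changes are equally hard to detect. Any random seed of the learner is included in the data $\mathcal D$.

*Step 1: the models.* For a small $\alpha>0$ and a unit vector $v$ with $v_1=v_2=0$, let $P_v=P_{\theta,w,b}$, where
$$
\theta=e_2\cos\alpha+v\sin\alpha,\qquad w=v\cos\alpha-e_2\sin\alpha,\qquad b=\alpha^{2/3}.
$$
This law belongs to $\mathcal P_0$ if $v$ has at most $s-1$ nonzero entries. By (9) and Lemma 7, for an absolute constant $C_2$,
$$
\chi^2(P_v,P_{v'})\le C_2\alpha^2|v-v'|_2^2, \tag{11}
$$
$$
\mathrm{Reg}(f)\ge\frac{c_1}2\alpha^{5/3}-\langle\Psi_f,\varphi_v\rangle+\frac a{4b^2}\|\Psi_f\|^2\quad\text{under }P_v. \tag{12}
$$

*Step 2: two points.* Take $v=\pm e_3$ and $\alpha^2=1/(8C_2N)$. By (11), the two laws of $\mathcal D$ have $\chi^2$ divergence at most $e^{1/2}-1$. Their total variation distance is therefore at most $1/2$.

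Since $\varphi_{-v}=-\varphi_v$, the event $\langle\Psi_{\hat f},\varphi_v\rangle\le0$ has probability at least $1/4$ under $P_v$ for one of the two signs. On this event, (12) gives
$$
\mathrm{Reg}(\hat f)\ge cN^{-5/6}. \tag{13}
$$

*Step 3: a sparse prior.* Let $c_3\le1/3$ be a small absolute constant, to be fixed in Step 4. Suppose an integer $d$ satisfies
$$
1\le d\le s-1,\qquad t:=\log\{c_3p/(d^{5/6}N^{1/6})\}\ge1. \tag{14}
$$
Then $p\ge6d$, so $B=\lfloor(p-2)/d\rfloor\ge p/(2d)$. Take $d$ disjoint blocks of size $B$ in $\{3,\dots,p\}$. Draw $J_l$ uniformly from block $l$, independently over $l$, and put
$$
v=d^{-1/2}\sum_{l=1}^de_{J_l},\qquad \alpha^2=\frac{dt}{2C_2N}=o(1).
$$

Fix $l$ and condition on the other indices $J_{-l}$. Let $p_1,\dots,p_B$ be the densities of $\mathcal D$ for the $B$ values of $J_l$. By (11), $\int p_j^2/p_i\le(1+t/N)^N\le e^t$. Jensen's inequality and the bound $1/\sum_ip_i\le B^{-2}\sum_i1/p_i$ give
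$$
E\sum_j\mathrm{pr}(J_l=j\mid\mathcal D)^2
\le E\sum_j\mathrm{pr}(J_l=j\mid\mathcal D,J_{-l})^2
=E\,\frac1B\sum_j\int\frac{p_j^2}{\sum_ip_i}\le\frac{e^t}B .
$$
Consequently, two independent posterior draws $v,v'$ satisfy $E(v^Tv')\le e^t/B$. Since $v^Tv'\in[0,1]$,
$$
\langle\varphi_v,\varphi_{v'}\rangle=e^{-1}\sinh(v^Tv')\le v^Tv'.
$$
Therefore
$$
E\,\|E(\varphi_v\mid\mathcal D)\|^2\le e^t/B. \tag{15}
$$

*Step 4: from the posterior mean to a probability bound.* In terms of the Hermite polynomials $\mathrm{He}_{\mathbf j}$, indexed by multi-indices $\mathbf j$,
$$
\varphi_v=e^{-1/2}\sum_{|\mathbf j|\ \mathrm{odd}}(-1)^{(|\mathbf j|-1)/2}\,\frac{v^{\mathbf j}}{\mathbf j!}\,\mathrm{He}_{\mathbf j}.
$$
Every $v$ in the support of the prior has nonnegative entries. The nonzero coefficients thus follow a sign pattern that does not depend on $v$.

Let $\Psi^\sharp$ be obtained from $\Psi_{\hat f}$ by changing the signs of its odd-degree coefficients to follow this pattern. Then $\Psi^\sharp$ is determined by $\mathcal D$ and has the same norm as $\Psi_{\hat f}$. Moreover, $|\langle\Psi_{\hat f},\varphi_v\rangle|\le\langle\Psi^\sharp,\varphi_v\rangle$ for every such $v$.

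Put $\Gamma=|\langle\Psi_{\hat f},\varphi_v\rangle|/\|\Psi_{\hat f}\|$, with $0/0=0$. It follows that $E(\Gamma\mid\mathcal D)\le\|E(\varphi_v\mid\mathcal D)\|$. By (15) and Markov's inequality, with probability at least $1/2$,
$$
\Gamma^2\le4e^t/B\le8c_3(d/N)^{1/6}\le8c_3(2C_2)^{1/6}\alpha^{1/3}.
$$
Minimizing (12) over $\|\Psi_{\hat f}\|$ gives
$$
\mathrm{Reg}(\hat f)\ge\frac{c_1}2\alpha^{5/3}-\frac{\alpha^{4/3}\Gamma^2}a .
$$
Choose $c_3$ so that $8c_3(2C_2)^{1/6}\le ac_1/4$. Then, for some $v$ in the support of the prior, with probability at least $1/2$ under $P_v$,
$$
\mathrm{Reg}(\hat f)\ge c_1\alpha^{5/3}/4\ge c(dt/N)^{5/6}. \tag{16}
$$

*Step 5: the three regimes.*

- If $c_3p<eN^{1/6}$, then $\varepsilon_N\lesssim N^{-5/6}$, and (13) suffices.
- If $eN^{1/6}\le c_3p<ek$, take $d=\lfloor\{c_3p/(eN^{1/6})\}^{6/5}\rfloor$. Then (14) holds, and the bound in (16) is at least $cp/N\gtrsim\varepsilon_N$.
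- If $c_3p\ge ek$, take $d=s-1$. Then (14) holds with $t\ge\log(c_3p/k)\gtrsim\Lambda$. The bound in (16) is at least $c(s\Lambda/N)^{5/6}\gtrsim\varepsilon_N$. ∎

**Proof of Theorem 5.** Put $d=s-1$, $\mathcal T=\{3,\dots,s+1\}$ and $v=d^{-1/2}\sum_{j\in\mathcal T}e_j$. Let $\gamma=c_4(N\log s)^{-1/2}$ for a small absolute constant $c_4$. For $\omega\in\{0,1\}^{\mathcal T}$, extended by zeros, define
$$
\theta_\omega=\frac{e_2+\gamma\omega}{|e_2+\gamma\omega|_2},\qquad
w_\omega=\frac{v-(v^T\theta_\omega)\theta_\omega}{\{1-(v^T\theta_\omega)^2\}^{1/2}} .
$$
Let $\mathrm{pr}_\omega$ be the law of the data under $P_{\theta_\omega,w_\omega,1}$. Since $\gamma d^{1/2}\to0$, both vectors are $C$-Lipschitz functions of $\gamma\omega$. At $\omega=0$ they equal $e_2$ and $v$.

Suppose $\omega$ and $\omega'$ differ in one coordinate. The log likelihood ratio of one observation is bounded in absolute value by $10|\mu-\mu'|$. By (10), it has sub-Gaussian norm at most $C\gamma$. By (9), its mean is at most $C\gamma^2$.

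The log likelihood ratio of the whole sample is therefore sub-Gaussian, with mean and variance proxy at most $Cc_4^2/\log s$. For small $c_4$, it exceeds $\log2$ with $\mathrm{pr}_\omega$-probability at most $s^{-8}\le1/(100s)$. Thus every event $\mathcal A$ satisfies
$$
\mathrm{pr}_\omega(\mathcal A)\le2\,\mathrm{pr}_{\omega'}(\mathcal A)+1/(100s). \tag{17}
$$

Draw $\omega$ uniformly, and let $J=\min(\hat S\cap\mathcal T)$ when this set is nonempty. Averaging (17) over the coordinates other than $j$ gives
$$
\mathrm{pr}(J=j,\ \omega_j=1)\le2\,\mathrm{pr}(J=j,\ \omega_j=0)+1/(100s).
$$
The events on the right are disjoint as $j$ varies, and each implies a false positive. Hence the probability that $J$ exists and $\omega_J=1$ is at most $0.11$. Adding the probability of a false positive gives $\mathrm{pr}(\hat S\not\subseteq\{2\})\le0.16$.

So with probability at least $1/2-0.16>1/3$, both $\hat S\subseteq\{2\}$ and $|\omega|_1\ge d/2$. On this event, $\hat f$ is a function of $X_2$ alone. Then $\Psi_{\hat f}$ is constant, and $\langle\Psi_{\hat f},\varphi_v\rangle=0$. Moreover,
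$$
-(w_\omega)_2\ge(v^T\theta_\omega)(\theta_\omega)_2\ge\gamma d^{1/2}/4 .
$$
Lemma 7, with $\alpha=C\gamma d^{1/2}$, now gives
$$
\mathrm{Reg}(\hat f)\ge c_1\gamma d^{1/2}/4-C\gamma^2d\ge c\{s/(N\log s)\}^{1/2}.
$$
For at least one $\omega$, this event has $\mathrm{pr}_\omega$-probability at least $1/3$. ∎
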